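# Hierarchical Decompositions and Oblivious Routing Schemes with Polylogarithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious routing scheme is independent of the traffic, but it depends on the network, and so does the hierarchical decomposition behind it. We ask how much of both has to change when a link appears or fails. The known fully dynamic constructions of a single decomposition tree have superpolylogarithmic bounds, of the form $n^{o(1)}$, on both its quality and its number of changes.

We show that both can be polylogarithmic. Consider an undirected network with integer capacities, in which an update changes one capacity by one unit. We give a deterministic algorithm that maintains a tree flow sparsifier of quality $O(\log^2 n\log\log n)$ with amortized $O(\log n\log\log n)$ changes to the tree per update. If the total capacity is polynomial in $n$, it also maintains an $O(\log^3 n\log\log n)$-competitive oblivious routing scheme in which an update reroutes amortized $O(\log^4 n\log\log n)$ units of any feasible traffic.

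The time per update is polynomial in $n$ and the total capacity; we do not obtain fast update times. With unbounded computation, the rerouting bound can be made to hold for every single update.

## 1 Introduction

Oblivious routing fixes a distribution over paths for every pair of nodes before any traffic is known. Räcke [18] proved that every undirected network has such a scheme with polylogarithmic competitive ratio for congestion. His proof replaces the network by a single tree, now called a *tree flow sparsifier*. Bienkowski, Korzeniowski and Räcke [5] and Harrelson, Hildrum and Rao [13] showed how to construct the tree.

The networks that motivate [5], such as the Internet and ad-hoc networks, keep gaining and losing links. Recomputing the scheme after each such event may replace the whole tree and move all the traffic. One would like a small change of the network to cause a small change of the tree and of the routes. The amount of change is called *recourse*.

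The obstacle is that a hierarchy is built level by level, and a repair on one level acts as several updates to the next. The dynamic expander hierarchy of Goranci, Räcke, Saranurak and Tan [9] loses a factor per level in both quality and recourse. It balances these losses at $2^{O(\log^{3/4}n)}$. To our knowledge, no method was known that keeps both quantities polylogarithmic, even with unlimited computation.

In this paper we give such a method. Networks are undirected and have integer capacities. They start without links, and an *update* raises or lowers one capacity by one unit. Thus the updates are the edge insertions and deletions of a multigraph.

- **The decomposition (Theorem 11).** A deterministic algorithm maintains a tree flow sparsifier of logarithmic height and quality $O(\log^2 n\log\log n)$, with amortized recourse $O(\log n\log\log n)$. This quality equals the static bound of [13].
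- **The routing scheme (Theorem 12).** If the total capacity is polynomially bounded, the algorithm also maintains an $O(\log^3 n\log\log n)$-competitive oblivious routing scheme. An update reroutes amortized $O(\log^4 n\log\log n)$ units of any feasible traffic, however large that traffic is in total.
- **Worst-case bounds (Theorem 14).** Under the same assumption, and with unbounded computation, a deterministic online scheme achieves this ratio and this rerouting bound at *every* update.

The first two results take time polynomial in $n$ and the total capacity per update. The algorithm of [9] is much faster. Our improvement concerns quality and recourse.

Our starting point is the local improvement step of [5]. When the flow problem of a cluster has a sparse cut, that step regroups the subclusters and lowers a potential. Such a search can be resumed after an update, but its potential belongs to one cluster, and the hierarchy below the regrouped subclusters has to be built afresh.

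We use one potential for the whole tree. It is linear in the capacities and charges each unit of capacity $O(\log n\log\log n)$, so an update hardly affects it. Every sufficiently sparse cut yields a step that acts on all levels at once and lowers the potential *in proportion to the changes it makes*. Hence no loss is multiplied from level to level.

### 1.1 Related work

The single-tree bounds of [18], [5] and [13] are $O(\log^3 n)$ (existential), $O(\log^4 n)$ and $O(\log^2 n\log\log n)$, respectively. Räcke [19] reached competitive ratio $O(\log n)$ with a convex combination of trees. This is optimal on grids [3, 16].

For cuts, Räcke and Shah [20] proved that one tree of quality $O(\log n\log\log n)$ exists. Hajiaghayi [12] recently obtained the optimal bound $\Theta(\log n)$, along with nearly optimal polynomial-time constructions. Through the flow-cut gap, his results also improve the static flow bound by up to a factor $\log\log n$.

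The work [12] is the closest to ours in technique. It minimizes a global potential over binary trees, and one of its exchanges restricts the tree to the two sides of a cut. Our step begins with the same exchange. The potential in [12] is nonlinear in the capacities and is used for static graphs. The graded trees, the potential and the releveling step below are designed to make the exchange pay for its own recourse. Linear cost functions for hierarchies were studied by Dasgupta [7], and Korhonen [14] uses a potential to maintain dynamic tree decompositions.

Van den Brand et al. [6] extended the dynamic hierarchy to updates of arbitrary capacity, again with $n^{o(1)}$ bounds. Polylogarithmic quality was known with update time $n^\varepsilon$ for constant $\varepsilon>0$, in two settings. One is a single tree under insertions only (see the discussion in [9]). The other is a collection of $j$-trees that approximates cuts [8].

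Awerbuch et al. [2] maintain routes for explicitly given requests with few reroutings. For recent work on routing under deletions in routers and expanders, see [10, 11]. Our treatment of flows in Section 3 is the logarithmic method of Bentley and Saxe [4]. Batches on geometric time scales, as in Section 5, are a familiar tool for worst-case bounds [17].

## 2 Preliminaries

A network $G$ consists of a set $V$ of $n\ge4$ vertices and symmetric capacities $c:V\times V\to\mathbb Z_{\ge0}$ with $c(v,v)=0$. We write $\mathrm{cap}(X,Y)=\sum_{u\in X,v\in Y}c(u,v)$ and $\mathrm{out}(X)=\mathrm{cap}(X,V\setminus X)$. The network after $t$ updates is $G_t$, and $G_0$ has no links. The number $m$ is an upper bound on the total capacity of the links at all times.

For a nonnegative vector $w$, we write $w(X)$ for its sum on $X$ and $|w|$ for its total. All norms are $\ell_1$-norms. For nonzero nonnegative vectors,
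$$\big\|\,w/|w|-w'/|w'|\,\big\|\le 2\|w-w'\|/|w|. \tag{1}$$

A *demand* gives a nonnegative value to each commodity, and each commodity has a source and a target. A routing is a nonnegative weighting of simple paths that meets these values. Its *congestion* is the largest ratio of load to capacity. A demand is *feasible* if it can be routed with congestion at most 1. For a cut $(A,B)$ of $V$, let $D(A,B)$ be the total demand of the commodities with one end on each side.

Apart from linear programming, our algorithms rely on just one external result, the approximate max-flow min-cut theorem.

**Theorem 1 ([1, 15]).** *There are $\sigma=O(\log n)$ and a deterministic polynomial-time algorithm with the following property. Given a network, a demand $D$ and a number $K>0$, it returns either a routing of $D$ with congestion at most $\sigma K$, or a cut with $D(A,B)>K\cdot\mathrm{cap}(A,B)$.*

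An *oblivious routing scheme* $R$ specifies a distribution $R_{uv}$ on simple $u$–$v$ paths for each connected pair $u,v$. It is *$q$-competitive* if it routes every feasible demand with congestion at most $q$. Suppose an update replaces $R$ by $R'$. Its *disruption* is
$$\max_D\ \sum_{u,v}D(u,v)\,\mathrm{TV}(R_{uv},R'_{uv}).$$
Here TV is total variation distance, and $D$ ranges over the demands that are feasible both before and after the update. The sum is the expected volume of traffic that changes its path when each connection couples its old and new distribution optimally.

Now let $T$ be a capacitated tree with leaves $V$.

- $T$ is a *flow sparsifier of quality $q$* if every demand feasible in $G$ is feasible in $T$, and every demand on $V$ feasible in $T$ can be routed in $G$ with congestion $q$.
- $T$ is a *cut sparsifier of quality $q$* if, for every cut $(A,B)$, the minimum capacity separating $A$ from $B$ in $T$ lies between $\mathrm{cap}(A,B)$ and $q\cdot\mathrm{cap}(A,B)$.

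Tree nodes carry names, and an edge is identified by the ordered pair of names (child, parent). An absent edge has capacity 0. The *recourse* of an update is the $\ell_1$-distance between the old and the new vector of tree capacities. Our capacities are integers, so the recourse bounds the number of edges that are inserted, removed or given a new capacity. Edges of capacity 0 carry no flow and are regarded as absent in this count.

### 2.1 The hierarchical decomposition

Let $h=\lceil\log_2 n\rceil$. For a node $x$ of a rooted tree, let $p(x)$ be its parent and let the *cluster* $V_x$ be the set of leaves below it. A *graded tree* is a rooted tree with leaves $V$ and integer levels $\ell(x)$ such that

- leaves have level 0 and the root has level $h$;
- $\ell(x)<\ell(p(x))$ for every node other than the root;
- $|V_x|\le 2^{\ell(x)}$ for every node.

Nodes may have a single child. Inner nodes have distinct names from a fixed pool of $nh$ names, so there are finitely many graded trees. The definition does not mention the network. The star is an example.

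The edge $e=(x,p(x))$ has *gap* $g(e)=\ell(p(x))-\ell(x)$. In a network $G$ it receives the capacity $\mathrm{cap}(e)=\mathrm{out}(V_x)$. Every demand that is feasible in $G$ is therefore feasible in the tree.

For an ordered pair $(u,v)$, let $Q_T(u,v)$ be the set of edges $(x,p(x))$ with $u\in V_x$ and $v\notin V_x$. These edges form the path from $u$ up to the lowest common ancestor of $u$ and $v$. We compare two trees by the pseudometric
$$\mathrm{dist}_G(T,T')=\sum_{(u,v)}c(u,v)\,\big|Q_T(u,v)\,\triangle\,Q_{T'}(u,v)\big|.$$
Since $|Q_T(u,v)|\le h$, this distance is at most $4hm$, and an update changes it by at most $4h$.

## 3 The routing scheme

We associate one concurrent multicommodity flow problem (CMCF-problem) with a network $G$ and a graded tree $T$. For a tree edge $e$ and a vertex $u$, put
$$\pi_e(u)=\sum_{v:\ e\in Q_T(u,v)}c(u,v).$$
Thus $\pi_e$ records where links leave the cluster below $e$, and $|\pi_e|=\mathrm{cap}(e)$.

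For an inner node $y$, let $w_y$ be the sum of $\pi_e$ over the edges to its children. For a leaf $y$, let $w_y=\pi_{(y,p(y))}$. A link that leaves a cluster also leaves one of its subclusters, so
$$\pi_{(y,p(y))}\le w_y\qquad\text{and}\qquad\sum_{e\ni y}\mathrm{cap}(e)\le2|w_y|. \tag{2}$$

If $w_y\ne0$, let $\mu_y=w_y/|w_y|$. For inner nodes these are the distributions used at the red nodes of [5]. For every edge $e=(x,y)$ of positive capacity and all $a,b\in V$, the CMCF-problem has a commodity $(e,a,b)$ from $a$ to $b$, with demand
$$d(e,a,b)=\mathrm{cap}(e)\,\mu_x(a)\,\mu_y(b).$$
Its flow may use the entire network. We first show that these demands change slowly.

**Lemma 2.** *Let $G'$ arise from $G$ by an update, let $T,T'$ be graded trees, and put $\Delta=\mathrm{dist}_{G'}(T,T')+2h$. Passing from $(G,T)$ to $(G',T')$ has recourse at most $\Delta$, and the demands satisfy $\|d-d'\|\le9\Delta$.*

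**Proof.** Set $\pi_e=0$ and $w_y=0$ for absent edges and nodes. Changing first the network and then the tree gives $\sum_e\|\pi_e-\pi'_e\|\le\Delta$. This bounds the recourse. It also gives $\sum_y\|w_y-w'_y\|\le2\Delta$.

The commodities of $e=(x,y)$ contribute to $\|d-d'\|$ at most
$$|\mathrm{cap}(e)-\mathrm{cap}'(e)|+\min\{\mathrm{cap}(e),\mathrm{cap}'(e)\}\big(\|\mu_x-\mu'_x\|+\|\mu_y-\mu'_y\|\big),$$
where the second term is omitted if the minimum is 0. The first terms sum to at most $\Delta$. By (2) and (1), the second terms sum to at most $\sum_y4\|w_y-w'_y\|\le8\Delta$. ∎

A routing $f$ of $d$ defines an oblivious scheme as follows. Let $f_e$ be the part of $f$ that serves the commodities of $e$, so that $|f_e|=\mathrm{cap}(e)$. Consider a pair $u,v$ whose tree path $u=x_0,\dots,x_r=v$ has positive capacities. This includes all pairs that are connected in $G$.

Choose independent vertices $z_i\sim\mu_{x_i}$. Then $z_0=u$ and $z_r=v$. Join $z_{i-1}$ to $z_i$ by a random flow path of the corresponding commodity of the $i$-th edge, reversed if necessary. Finally, concatenate these pieces and erase loops in the order in which they appear.

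**Lemma 3.** *If $f$ has congestion at most $q$, then the scheme is $q$-competitive and $T$ is a flow sparsifier of quality $q$. If an update replaces $(T,f)$ by $(T',f')$, its disruption is at most $2\sum_e\|f_e-f'_e\|$.*

**Proof.** The piece chosen for an edge $e$ has law $\nu_e=f_e/\mathrm{cap}(e)$, up to reversal. A demand feasible in $T$ sends at most $\mathrm{cap}(e)$ through $e$. Its load on each link is therefore at most that of $f$. This proves the first statement.

For the second, let $P$ be the path from $u$ to $v$ in $T$. We claim that
$$\mathrm{TV}(R_{uv},R'_{uv})\le\sum_{e\in P}2\|f_e-f'_e\|/\mathrm{cap}(e). \tag{3}$$
If $f'_e=0$ for some $e\in P$, the right side is at least 1. Otherwise $P$ is also the path from $u$ to $v$ in $T'$. In both schemes the pieces form a Markov chain: the next piece is drawn from $\nu_e$, respectively $\nu'_e$, conditioned on starting at the current vertex.

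Couple the chains optimally for as long as they agree. Let $\mu,\mu'$ be the laws of the starting vertex under $\nu_e,\nu'_e$. The probability that the first disagreement occurs at $e$ is at most
$$\sum_z\mu(z)\,\mathrm{TV}\big(\nu_e(\cdot|z),\nu'_e(\cdot|z)\big)\le\tfrac12\big(\|\nu_e-\nu'_e\|+\|\mu-\mu'\|\big)\le\|\nu_e-\nu'_e\|.$$
(Where $\mu'(z)=0$, the conditional law may be chosen arbitrarily.) Now (1) gives (3).

Multiply (3) by $D(u,v)$ and sum over all pairs. The lemma follows because $D$ is feasible in $T$. ∎

It remains to change $f$ slowly. Let $J=\lceil\log_2(4hm)\rceil$ and fix an *offset* $\omega\in\{0,\dots,2^J-1\}$. The *rank* $\rho(t)$ of a time $t\ge1$ is the largest $j\le J$ such that $2^j$ divides $t+\omega$. The *window* of $t$ is
$$W_t=\{\tau\ge1:\ t-2^{\rho(t)}<\tau\le t\}.$$
All times in $W_t\setminus\{t\}$ have rank below $\rho(t)$. If $\rho(t)<J$ and $t>2^{\rho(t)}$, then the time $t-2^{\rho(t)}$ has rank above $\rho(t)$.

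**Theorem 4.** *Let graded trees $T_t$ be given online, and suppose the CMCF-problem of each $(G_t,T_t)$ can be routed with congestion $\kappa\ge h$. Put $\xi_t=\mathrm{dist}_{G_t}(T_{t-1},T_t)$. For every offset one can maintain a $(J+1)\kappa$-competitive oblivious routing scheme whose disruption at time $t$ is*
$$O\Big(\sum_{\tau\in W_t}(\xi_\tau+J\kappa)\Big).$$
*The time per update is polynomial in $n$ and $m$.*

**Proof.** Let $d_t$ be the demand vector at time $t$. We keep a routing $f_t$ of $d_t$ as a sum of *buckets* numbered $0,\dots,J$, each of congestion at most $\kappa$. Initially all buckets are empty. Update $t$ is processed in three steps.

1. If a capacity drops from $c$ to $c-1$, multiply the weight of every path through that link by $1-1/c$. This restores the congestion bounds and removes at most $\kappa$ flow from each bucket.
2. Remove the excess flow of each commodity that now has more than its demand.
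3. Empty the buckets $0,\dots,\rho(t)$. Compute a routing of $d_t$ with congestion $\kappa$ and scale each commodity down to the amount that is still missing. Put the result into bucket $\rho(t)$.

The total congestion is at most $(J+1)\kappa$. Let $s_t$ be the amount of flow added in Step 3, and put $\delta_t=\|d_t-d_{t-1}\|+(J+1)\kappa$.

**Claim 5.** $s_t\le\sum_{\tau\in W_t}\delta_\tau$.

**Proof.** Let $j=\rho(t)$ and $t_0=\max\{0,t-2^j\}$.

Suppose first that $j<J$. After time $t_0$, the buckets above $j$ carry all of $d_{t_0}$. During $W_t$ they change only in Steps 1 and 2. At time $\tau$ they lose at most $(J+1)\kappa$ plus the sum of the decreases of the demands. The amount $s_t$ equals their total loss plus $|d_t|-|d_{t_0}|$, and the latter is at most the sum of the increases of the demands. This gives the bound.

If $j=J$, then $s_t=|d_t|\le2hm\le2^J$. Either $W_t$ contains $2^J$ times, each with $\delta_\tau\ge1$, or $W_t=\{1,\dots,t\}$ and $d_0=0$. The bound holds in both cases. ∎

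The flow removed at time $t$ amounts to $s_t+|d_{t-1}|-|d_t|$. Hence
$$\|f_t-f_{t-1}\|\le2s_t+\delta_t\le3\sum_{\tau\in W_t}\delta_\tau .$$
Lemmas 2 and 3 now give the stated disruption.

Each bucket has polynomially many paths. An update adds polynomially many bits to a common denominator of their weights, and all buckets are rebuilt every $2^J$ updates. So the running time is polynomial. ∎

## 4 Maintaining the decomposition

Let $H_g=1+\frac12+\dots+\frac1g$, with $H_0=0$. We set
$$\lambda=2+2H_h,\qquad\Lambda=\lambda h=O(\log n\log\log n),\qquad\psi(g)=g(\lambda-H_g)\quad(0\le g\le h).$$
The increments $\psi(g)-\psi(g-1)=\lambda-1-H_{g-1}$ are decreasing and at least $\lambda/2$. So the linear interpolation of $\psi$ is concave and has slope at least $\lambda/2$. Also $0\le\psi(g)\le\lambda g$.

The *potential* of a graded tree is
$$\Phi_G(T)=\sum_e\mathrm{cap}(e)\,\psi(g(e))=\sum_{(u,v)}c(u,v)\sum_{e\in Q_T(u,v)}\psi(g(e)).$$
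We call the inner sum the *price* of the pair $(u,v)$. The gaps along an upward path sum to at most $h$, so every price lies in $[0,\Lambda]$. Consequently,
$$0\le\Phi_G(T)\le2\Lambda m,\qquad\text{and an update changes }\Phi_G(T)\text{ by at most }2\Lambda. \tag{4}$$

The growth of $\psi$ rewards links that lie inside small clusters. Its concavity rewards links that cross few cluster boundaries.

**Definition 6.** *Let $K=132\Lambda$. A cut $(A,B)$ is* violated *for $(G,T)$ if the demands of the CMCF-problem satisfy $d(A,B)>K\cdot\mathrm{cap}(A,B)$.*

The following lemma is the main step.

**Lemma 7.** *Given a violated cut, one can compute in polynomial time a graded tree $T'$ with*
$$\Phi_G(T)-\Phi_G(T')>\max\Big\{\frac1{16},\ \frac{\mathrm{dist}_G(T,T')}{48}\Big\}.$$

**Proof.** Let $(A,B)$ be the cut, with $|A|\ge|B|$, and put $k=\mathrm{cap}(A,B)$. We split the tree along the cut and then choose new levels.

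*Splitting.* For each node $x$ and each side $Z\in\{A,B\}$ that meets $V_x$, create a copy $x^Z$ of level $\ell(x)$. If $x$ is not the root $r$, give $x^Z$ the parent $p(x)^Z$. Make $r^B$ a child of $r^A$. Call the resulting tree $S$. Its edge $(r^B,r^A)$ has gap 0, and all its other edges inherit their gaps from $T$.

A copy $x^Z$ with $x\ne r$ is *tight* if $|V_x\cap Z|>2^{\ell(x)-1}$, and *loose* otherwise. We declare $r^A$ tight and $r^B$ loose. Then:

- each node of $T$ has at most one tight copy;
- all leaves are tight;
- every loose copy, including $r^B$, has at most $2^{\ell(x)-1}$ leaves below it.

Call a pair $(u,v)$ *uncut* if $u$ and $v$ lie on the same side. For such a pair, $Q_S(u,v)$ consists of copies of the edges of $Q_T(u,v)$. Let $L(u,v)$ be the number of these copies that have a loose endpoint, and put
$$M=\sum_{(u,v)\text{ uncut}}c(u,v)\,L(u,v).$$
The remaining ordered pairs have total capacity $2k$. We will show that $M$ controls the demand across the cut, the change of the tree, and the gain in potential.

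**Claim 8.** $d(A,B)\le4M+8hk$.

**Proof.** For a node $y$ of $T$, let $Z_y$ be the side of its tight copy, or an arbitrary side if it has none. Put $m_y=w_y(V\setminus Z_y)$. This is 0 for a leaf.

A pair $(u,v)$ contributes to $m_y$ only if $y$ is the upper end of an edge of $Q_T(u,v)$ and the copy of $y$ containing $u$ is loose. Hence $\sum_ym_y\le M+2hk$.

Consider an edge $e=(x,y)$ of positive capacity. Draw $a\sim\mu_x$, $b\sim\mu_y$ and $u\sim\pi_e/|\pi_e|$ independently. If $a$ and $b$ lie on different sides, then at least one of the events
$$a\notin Z_x,\qquad b\notin Z_y,\qquad u\notin Z_x,\qquad u\notin Z_y$$
occurs. So the commodities of $e$ contribute to $d(A,B)$ at most
$$\mathrm{cap}(e)\Big(\frac{m_x}{|w_x|}+\frac{m_y}{|w_y|}\Big)+\pi_e(V\setminus Z_x)+\pi_e(V\setminus Z_y).$$
Sum over $e$. By (2), the first terms give at most $2\sum_ym_y$ and the second terms at most $\sum_ym_y$. By the definition of $w_y$, the third terms give $\sum_ym_y$. ∎

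*Releveling.* From now on $x$ denotes a node of $S$, and $p(x)$ its parent in $S$. An assignment $\ell'$ of new levels is *admissible* if

- $\ell'(x)=\ell(x)$ for every tight node, and
- $\ell'(x)\in\{\ell(x)-1,\ \ell'(p(x))\}$ for every loose node.

In words, a loose node either sinks by one level or joins its parent. Induction from the root gives
$$\ell'(p(x))\ge\ell(x)\qquad\text{and}\qquad\ell'(x)\ge\ell(x)-1. \tag{5}$$
In particular, all new gaps $g'(e)$ are nonnegative. Every node $x$ has at most $2^{\ell'(x)}$ leaves below it. Let $T'$ be obtained by contracting the edges with $g'(e)=0$.

**Claim 9.** *For every admissible assignment, $T'$ is a graded tree. Its nodes can be named so that $\mathrm{dist}_G(T,T')\le2M+4hk$.*

**Proof.** A contracted class has the cluster of its topmost member. So the size bounds hold, and the levels increase strictly towards the root. A class of level 0 has a single vertex below it and becomes that leaf.

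Each class contains at most one tight node. Indeed, suppose a class of level $s$ contains two. Both have level $s$ in $S$, and $s<h$ because $r^A$ is the only tight node of level $h$. Their clusters are then disjoint and have more than $2^{s-1}$ vertices each. This contradicts the size bound of the class.

If a class contains a tight copy of a node of $T$, give it the name of that node. Give the other classes arbitrary unused names. An edge of $S$ with two tight endpoints keeps its positive gap and appears under the same name in $T$ and $T'$.

For an uncut pair, $Q_{T'}(u,v)$ consists of the uncontracted edges of $Q_S(u,v)$. Therefore $|Q_T(u,v)\triangle Q_{T'}(u,v)|\le2L(u,v)$. For every other pair the symmetric difference has size at most $2h$. ∎

**Claim 10.** *Some admissible assignment satisfies $\Phi_G(T')\le\Phi_G(T)-M/8+2\Lambda k$.*

**Proof.** Let $\theta=1/(4\lambda)$. We choose $\ell'$ at random from the root downwards. For a loose node $x$, put
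$$\gamma=\ell'(p(x))-\ell(x)+1.$$
By (5) and $\ell(x)\ge1$, we have $1\le\gamma\le h$. With probability $(1-\theta)/\gamma$, let $x$ join its parent. Otherwise let it sink. Whatever the level of the parent,
$$\mathbb E\big[\ell'(x)\mid\ell'(p(x))\big]=\ell(x)-1+\frac{1-\theta}{\gamma}\cdot\gamma=\ell(x)-\theta .$$

Let $e=(x,p(x))$ be an edge other than $(r^B,r^A)$ that has a loose endpoint. Let $g\ge1$ be its old gap. We show that
$$\mathbb E\,\psi(g'(e))\le\psi(g)-\tfrac18. \tag{6}$$

Suppose first that $x$ is tight. Then $p(x)$ is loose and $\mathbb E\,g'(e)=g-\theta$. Jensen's inequality and the bound on the slope give
$$\mathbb E\,\psi(g'(e))\le\psi(g-\theta)\le\psi(g)-\theta\lambda/2=\psi(g)-\tfrac18 .$$

Now suppose that $x$ is loose. The new gap is 0 if $x$ joins its parent, and $\gamma$ otherwise. Hence
$$\mathbb E\big[\psi(g'(e))\mid\gamma\big]=\chi(\gamma):=(\gamma-1+\theta)(\lambda-H_\gamma).$$
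For $1\le\gamma<h$, the increments
$$\chi(\gamma+1)-\chi(\gamma)=\lambda-1-H_{\gamma+1}+\frac{2-\theta}{\gamma+1}$$
are positive and decreasing. So the linear interpolation of $\chi$ is increasing and concave on $[1,h]$. Since $\mathbb E\,\ell'(p(x))\le\ell(p(x))$, we have $\mathbb E\,\gamma\le g+1\le h$. Therefore
$$\mathbb E\,\psi(g'(e))\le\chi(g+1)=\psi(g)-\frac g{g+1}+\theta(\lambda-H_{g+1})\le\psi(g)-\frac12+\frac14 .$$
This proves (6).

An uncut pair does not use $(r^B,r^A)$, and edges with two tight endpoints keep their gaps. Since $\psi(0)=0$, contraction does not affect prices. So the expected price of an uncut pair falls by at least $L(u,v)/8$. Every other pair has price at most $\Lambda$ in $T'$. The claimed inequality thus holds in expectation, and hence for some assignment. ∎

We have $\Phi_G(T')=\sum_{e\in S}\mathrm{cap}(e)\psi(g'(e))$. An admissible assignment minimizing this sum is found by dynamic programming on $S$, with one state for each node and each possible new level. We use this assignment.

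The cut is violated and $8h\le4\Lambda$, so Claim 8 gives $M>32\Lambda k$. In particular, the integer $M$ is at least 1. By Claim 10 the potential falls by more than $M/16$. By Claim 9, $\mathrm{dist}_G(T,T')\le3M$. This proves Lemma 7. ∎

The algorithm starts with the star and runs the following procedure after every update.

```
Repair(G, T)
    loop
        apply Theorem 1 to the CMCF-problem of (G, T) with parameter K
        if it returns a routing then return T
        else replace T by the tree T' of Lemma 7
```

**Theorem 11.** *There is a deterministic online algorithm that maintains, under unit updates, a tree flow sparsifier of height at most $\lceil\log_2n\rceil$ and quality $O(\log^2n\log\log n)$. For every $t$, the first $t$ updates have total recourse $O(t\log n\log\log n)$. Each update takes time polynomial in $n$ and $m$.*

**Proof.** By (4) and Lemma 7, one call of Repair makes at most $32\Lambda m$ improvement steps. When it returns, the CMCF-problem has a routing with congestion
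$$\kappa:=\sigma K=O(\log^2n\log\log n).$$
Lemma 3 gives the quality.

The potential starts at 0, is never negative, and rises by at most $2\Lambda$ per update. By Lemma 7 and the triangle inequality,
$$\sum_{\tau\le t}\xi_\tau\le96\Lambda t,\qquad\text{where }\xi_\tau=\mathrm{dist}_{G_\tau}(T_{\tau-1},T_\tau). \tag{7}$$
By Lemma 2 the total recourse is at most $96\Lambda t+2ht\le97\Lambda t$. ∎

**Theorem 12.** *Let $m\le n^{O(1)}$. There is a deterministic online algorithm that maintains, under unit updates and in polynomial time, an $O(\log^3n\log\log n)$-competitive oblivious routing scheme. For every $t$, the first $t$ updates have total disruption $O(t\log^4n\log\log n)$.*

**Proof.** Apply Theorem 4, with offset 0, to the trees of Theorem 11. Here $J=O(\log n)$. Windows of equal rank are disjoint, so each time lies in at most $J+1$ windows. By (7), the total disruption is $O(J(\Lambda+J\kappa)t)=O(J^2\kappa t)$. ∎

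**Remark 13.** *A graded tree with no violated cut is a cut sparsifier of quality $K=O(\log n\log\log n)$. If Repair searches for violated cuts exactly, which is no longer polynomial, it maintains such a tree with the recourse of Theorem 11.*

**Proof.** Fix a cut $(A,B)$. Place each node $y$ with $w_y\neq0$ on the side of an independent sample from $\mu_y$. The other nodes meet only edges of capacity 0. The expected capacity of the resulting tree cut is $d(A,B)\le K\cdot\mathrm{cap}(A,B)$.

Conversely, $\mathrm{cap}(e)$ is the total capacity of the links whose tree path uses $e$. So every tree cut separating $A$ from $B$ has capacity at least $\mathrm{cap}(A,B)$. The proof of (7) is unchanged. ∎

This cut quality is within a factor $O(\log\log n)$ of the best possible for static graphs [12].

## 5 Worst-case bounds

A single call of Repair may change much of the tree. We now spread these changes over time. The idea is to make, at rare times, improvements that are not yet needed. This limits how much improvement can become necessary soon afterwards.

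**Theorem 14.** *Let $m\le n^{O(1)}$ and allow unbounded computation. Under unit updates the following hold.*

1. *A deterministic online algorithm maintains an $O(\log^3n\log\log n)$-competitive oblivious routing scheme in which every update has disruption $O(\log^4n\log\log n)$.*
2. *A randomized online algorithm maintains a single tree that always has flow quality $O(\log^2n\log\log n)$ and cut quality $O(\log n\log\log n)$. For any update sequence fixed in advance, every update has expected recourse $O(\log^3n\log\log n)$.*

**Proof.** Write $\Phi_t$ and $\mathrm{dist}_t$ for the potential and the distance in $G_t$. Call a tree $T$ *$\alpha$-stable at time $t$* if
$$\Phi_t(T)\le\Phi_t(T')+\alpha\cdot\mathrm{dist}_t(T,T')\qquad\text{for all graded trees }T'.$$
By Lemma 7, a $\frac1{48}$-stable tree has no violated cut. By Theorem 1, its CMCF-problem can then be routed with congestion $\kappa=\sigma K$.

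Fix an offset $\omega$ and put $\alpha_j=(J-j)/(48J)$. Let $T_0$ be the star, which is 0-stable because $G_0$ has no links. At time $t$, choose a graded tree $T_t$ that minimizes
$$\Phi_t(T)+\alpha_{\rho(t)}\cdot\mathrm{dist}_t(T_{t-1},T).$$
By the triangle inequality, $T_t$ is $\alpha_{\rho(t)}$-stable, and hence $\frac1{48}$-stable. Put $\xi_t=\mathrm{dist}_t(T_{t-1},T_t)$. Comparing $T_t$ with the candidate $T_{t-1}$ and using (4) gives
$$\Phi_t(T_t)+\alpha_{\rho(t)}\,\xi_t\le\Phi_{t-1}(T_{t-1})+2\Lambda. \tag{8}$$

**Claim 15.** $\sum_{\tau\in W_t}\xi_\tau\le240\,J\Lambda\,2^{\rho(t)}$.

**Proof.** Let $j=\rho(t)$ and $t_0=\max\{0,t-2^j\}$, and let $X$ be the sum in question.

Suppose first that $j<J$. All ranks in $W_t$ are at most $j$. Summing (8) over $W_t$ therefore gives
$$\Phi_t(T_t)+\alpha_jX\le\Phi_{t_0}(T_{t_0})+2\Lambda2^j. \tag{9}$$
For each $\tau\in W_t$ we have
$$\mathrm{dist}_{\tau-1}(T_{\tau-1},T_t)\le4h+\xi_\tau+\mathrm{dist}_\tau(T_\tau,T_t).$$
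Hence $\mathrm{dist}_{t_0}(T_{t_0},T_t)\le X+4h2^j$.

Either $t_0=0$ or $\rho(t_0)>j$, so $T_{t_0}$ was $\alpha_{j+1}$-stable at time $t_0$. We test this stability against the future tree $T_t$ and use (4):
$$\Phi_{t_0}(T_{t_0})\le\Phi_t(T_t)+2\Lambda2^j+\alpha_{j+1}(X+4h2^j). \tag{10}$$
Adding (9) and (10) yields $(\alpha_j-\alpha_{j+1})X\le5\Lambda2^j$. Since $\alpha_j-\alpha_{j+1}=1/(48J)$, the claim follows.

Now let $j=J$. Sum (8) over $W_t\setminus\{t\}$, where all coefficients are at least $1/(48J)$. Since $\Phi_{t_0}(T_{t_0})\le2\Lambda m\le\Lambda2^J$, we obtain $X-\xi_t\le144J\Lambda2^J$. Finally, $\xi_t\le4hm\le2^J$. ∎

By Lemma 2, the recourse at time $t$ is $O(J\Lambda2^{\rho(t)})$. Apply Theorem 4 with the same offset. It gives a $(J+1)\kappa$-competitive scheme $R^\omega$ whose disruption at time $t$ is $O(J\kappa2^{\rho(t)})$.

For a fixed $t$, exactly a fraction $2^{-j}$ of the offsets have $\rho(t)\ge j$. So the average of $2^{\rho(t)}$ over all offsets is at most $J+1$.

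For Part 2, choose $\omega$ uniformly at random. The expected recourse is $O(J^2\Lambda)$, and the two quality bounds follow from Lemma 3 and Remark 13.

For Part 1, run all offsets side by side and use the scheme $R_{uv}=2^{-J}\sum_\omega R^\omega_{uv}$. Congestion and total variation distance are convex. Hence this scheme is $(J+1)\kappa$-competitive, and its disruption is $O(J^2\kappa)$ at every update. ∎

Some dependence on $n$ in Part 1 is necessary. On the grid, every oblivious scheme puts load $\Omega(\log n)$ on some link under some feasible demand [3, 16]. Half of this demand remains feasible when that link is deleted, since its flow can detour around a square. The deletion therefore has disruption $\Omega(\log n)$.

Three questions remain open. Can the worst-case bounds be reached in polynomial time? Can an update of arbitrarily large capacity be handled by changing polylogarithmically many tree edges? And can violated cuts be found fast enough to turn polylogarithmic recourse into polylogarithmic update time?

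## References

[1] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27(1):291–301, 1998.

[2] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts. Competitive routing of virtual circuits with unknown duration. In *Proc. SODA*, 1994.

[3] Y. Bartal and S. Leonardi. On-line routing in all-optical networks. *Theoretical Computer Science*, 221:19–39, 1999.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[5] M. Bienkowski, M. Korzeniowski, and H. Räcke. A practical algorithm for constructing oblivious routing schemes. In *Proc. SPAA*, 2003.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. In *Proc. FOCS*, 2024.

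[7] S. Dasgupta. A cost function for similarity-based hierarchical clustering. In *Proc. STOC*, 2016.

[8] G. Goranci, M. Henzinger, P. Kiss, A. Momeni, and G. Zöcklein. Dynamic hierarchical $j$-tree decomposition and its applications. arXiv:2601.09139.

[9] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *Proc. SODA*, 2021. arXiv:2005.02369.

[10] B. Haeupler and A. Paramonov. Expander routing under adversarial deletions via temporal aggregation. arXiv:2611.03457.

[11] B. Haeupler and A. Roeyskoe. Maintaining routing structures under deletions via self-pruning. arXiv:2507.13044.

[12] M. Hajiaghayi. One tree for all cuts: Tight bounds and polynomial-time constructions. arXiv:2612.47002.

[13] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. SPAA*, pages 34–43, 2003.

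[14] T. Korhonen. Dynamic treewidth in logarithmic time. In *Proc. FOCS*, 2025.

[15] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[16] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. In *Proc. FOCS*, pages 284–293, 1997.

[17] D. Nanongkai, T. Saranurak, and C. Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. In *Proc. FOCS*, 2017.

[18] H. Räcke. Minimizing congestion in general networks. In *Proc. FOCS*, pages 43–52, 2002.

[19] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proc. STOC*, 2008.

[20] H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. In *Proc. ESA*, 2014.
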